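# When a Longer Prefix Hurts: A Sharp Length Threshold and Exponential Training Time in Prefix Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefix learning adapts a frozen transformer by training $m$ extra keys and values. Existing theory proves convergence for large $m$ in a stylized model whose output is multiplied by $m$, and it suggests that longer prefixes are better. We analyze gradient flow for a softmax head with its ordinary normalization and Gaussian initialization of variance $\sigma^2$, and we show that length can destroy both generalization and optimization.

First, for $n$ nearly orthogonal examples there is a sharp threshold at $\log m=(\log n)^2/(2\sigma^2)$. Below it, the prefix learns the mean label and transfers it to new queries. Above it, the training loss converges to zero, but the prefix becomes a lookup table. Its prediction on a new query stays asymptotically unchanged, even when all labels are equal.

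Second, there is a fixed dataset of three points on which the loss stays above a constant for time $\exp(m^{1-o(1)})$. Training only the values fits the same data on the time scale $m$.

Both results come from a race among the most extreme tokens of the initialization, which we solve with an explicit clock.

## 1 Introduction

Large Language Models (LLMs) are usually adapted to new tasks by training a small number of parameters. Prefix-Tuning [LL21], Prompt-Tuning [LAC21] and P-Tuning v2 [LJF+21] do this by placing trainable virtual tokens in front of the input. Their main design choice is the prefix length $m$.

Liang, Shi, Song and Yang [LSSY24] group these methods under the name **Prefix Learning** and ask how they behave as $m\to\infty$. Using the Neural Tangent Kernel (NTK), they give a convergence guarantee for long prefixes on every dataset with a positive definite kernel. They take this as support for a *scaling law in prefix learning*, under which a longer prefix fits more data and performs better.

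Their analysis changes the attention head in two ways: it attaches a fixed random sign to each token, and it multiplies the output by $m$. Scaling up the output is known to force kernel behavior [COB19]. This leaves the original question open:

<p align="center"><i>What does gradient training do to an ultra-long prefix when attention is normalized as usual?</i></p>

We show that training is taken over by the few tokens whose initial logits are largest. Our contributions are as follows.

- We solve the first phase of training for almost every dataset; see Section 3.1. A single token travels a distance of order $\log m$ and fits an example alone. This happens before the NTK or mean-field dynamics would change any output.
- We prove a sharp threshold for generalization; see Section 3.2. Prefixes shorter than $n^{(1-o(1))\log n/(2\sigma^2)}$, and at least polynomially long, learn a constant target. Prefixes longer than $n^{(1+o(1))\log n/(2\sigma^2)}$ reach zero loss without learning it, and early stopping does not help.
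- We prove an exponential lower bound on training time; see Section 3.3. It holds for one fixed, realizable dataset and all large $m$, although the tangent kernel at initialization is positive definite.

### 1.1 Related Work

**Prefix Learning.** Most theory concerns which functions a prompt can represent [WCWH23, PTB24, HL26] or how much it can store [MMCT25]. Oymak et al. [ORST23] analyze the first gradient steps of prompt tuning on a mixture model. The closest work is [LSSY24]. Our theorems concern their attention head before the two modifications above, and we use none of their results.

**Infinite-Width Limits.** The standard limits are the NTK limit [JGH18] and the mean-field limit [CB18, MMN18]. Recent mean-field results for attention send the number of heads to infinity. They prove convergence from a small initial loss [BHFP26], or global optimality on the condition that the flow converges [PPP26]. The latter work allows Gaussian initialization when the gradient of each unit grows at most linearly. The weight of a prefix token grows exponentially in its key, which is the source of our results.

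**Winner-Take-All Dynamics.** Varre, Rofin and Flammarion [VRF26] study values multiplied by the softmax of a free score vector. They prove one-hot convergence for the logistic loss and partial polarization for the square loss. With one example, our model is of this type. We add the large-$m$ limit and the interaction between examples that share keys. Invariants that tie a logit to a squared weight appear in JoMA [TWZ+24], and we use one of this form. Selection of the best-initialized unit is familiar from tensor decomposition [GRWZ21] and shallow networks [RNWL25].

**Failures of Over-Parameterized Training.** Boursier and Flammarion [BF25] give three-point datasets on which ReLU networks of any width converge to a spurious stationary point. Their mechanism uses small initialization and a non-smooth activation. Our model is analytic, and our result holds for every fixed $\sigma$. Exponential lower bounds for softmax policy gradient [LWCC23] use instances of growing size, whereas our dataset is fixed.

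## 2 Preliminary: Prefix Learning

**Model.** The prefix consists of tokens $w_r=(k_r,v_r)\in\mathbb R^d\times\mathbb R$ for $r\in[m]$. On a query $x\in\mathbb R^d$, the head outputs
$$
f(x)=\frac{\sum_{r=1}^m e^{\langle k_r,x\rangle}v_r}{\sum_{r=1}^m e^{\langle k_r,x\rangle}}. \tag{1}
$$
This is the one-token prefix attention derived in Section 3.1 of [LSSY24], in the case where keys and values occupy separate coordinates, as in P-Tuning v2. Vector values followed by a frozen unit linear readout reduce exactly to Eq. (1), because only the component along the readout moves.

**Training.** The dataset is $\{(x_i,y_i)\}_{i=1}^n$ with $\|x_i\|\le1$ and $|y_i|\le1$. The tokens are initialized independently from $\mathcal N(0,\sigma^2I_{d+1})$, where $\sigma>0$ is fixed. We write
$$
a_{ir}=\langle k_r,x_i\rangle,\quad Z_i=\sum_re^{a_{ir}},\quad s_{ir}=\frac{e^{a_{ir}}}{Z_i},\quad f_i=f(x_i),\quad \rho_i=y_i-f_i .
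$$
Gradient flow on $\mathcal L=\frac12\sum_i\rho_i^2$ is
$$
\dot v_r=\sum_i\rho_is_{ir},\qquad \dot k_r=\sum_i\rho_is_{ir}(v_r-f_i)\,x_i. \tag{2}
$$
The flow exists for all time, since $\int_0^t\sum_r\|\dot w_r\|^2\le\mathcal L(0)$. We write $f(x;t)$ for the output at time $t$.

The largest initial logit of a unit query is close to
$$
B:=\sigma\sqrt{2\log m}.
$$
All asymptotics are for $m\to\infty$, and "with high probability" means with probability $1-o(1)$.

## 3 Theoretical Analysis of Ultra-Long Prefix Training

### 3.1 The Race among Prefix Tokens

We first explain the mechanism with one unit query and a positive label. While the output is near zero, each token approximately solves
$$
\frac{dv}{d\theta}=e^a,\qquad \frac{da}{d\theta}=e^av,\qquad\text{where } d\theta=\frac{\rho}{Z}\,dt .
$$
Let $M(u)=\int_0^\infty e^{-uz-z^2/2}\,dz$ be the Mills ratio. Since $M'(u)=uM(u)-1$, the quantity $\tau=e^{-a}M(v)$ satisfies $d\tau/d\theta=-1$ in this system.

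So every token carries a clock, and all clocks run down at the same rate. A typical clock starts at order one, while the smallest starts near $e^{-B}$. When the smallest clock is about to expire, its token grows until it fits the example. The residual then vanishes, which stops the other clocks.

**Theorem 3.1 (One token fits the first example).** *Fix a dataset with $\|x_1\|=1>\max_{j\ge2}\|x_j\|$ and $y_1\ne0$. With high probability, there are a time $T_1=me^{-B+O(\log B)}$ and a token $r$ such that the following hold.*

- *Part 1. All training outputs are $o(1)$ until time $T_1-e^B$. At time $T_1$, we have $f_1=y_1+o(1)$ and $f_j=o(1)$ for $j\ge2$.*
- *Part 2. At time $T_1$,*
$$
k_r-k_r(0)=(\log m+O(B))\,x_1+o(1),\qquad |v_r|=(1+o(1))\sqrt{2\log m},\qquad s_{1r}v_r=y_1+o(1).
$$
- *Part 3. By time $T_1$, all but $m^{1/10}$ tokens have moved by $o(1)$.*

The proof is in Appendix D.

**Discussion.** The substitution $(x,y,w,\sigma)\mapsto(x/R,Ry,Rw,R\sigma)$ preserves the flow, so the theorem covers almost every dataset. The initial tangent kernel is $O(1/m)$, so the linearized model is still at rest at time $T_1=o(m)$. In the mean-field time $t/m$, the loss jumps at time zero, while the mean squared displacement of the tokens is at most $T_1\mathcal L(0)/m\to0$. Hence neither standard limit describes the training of Eq. (1).

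### 3.2 Main Result: A Sharp Threshold for Generalization

**Theorem 3.2 (Length threshold).** *Suppose the following conditions hold, where $n$ and $d$ may depend on $m$.*

- *The constants $\eta\in(0,1)$ and $y_{\min}>0$ are fixed, and $y_{\min}\le|y_i|\le1$.*
- *The training queries are unit vectors with $|\langle x_i,x_j\rangle|\le1/\log m$ for $i\ne j$.*
- *The test query $x_0$ is a unit vector. The data and $x_0$ do not depend on the initialization.*

*Then each of the following holds with high probability.*

- *Part 1 (long prefix). Let $\log n\le(1-\eta)B$ and $\max_i\langle x_0,x_i\rangle\le1-\eta$. Then the flow converges, $\mathcal L(t)\to0$, and for a constant $c>0$,*
$$
\sup_{t\ge0}|f(x_0;t)|\le e^{-cB}.
$$
*Moreover, there are disjoint sets of tokens $\mathcal W_i$, of total size $(1+o(1))n$, such that $f_i=\sum_{r\in\mathcal W_i}s_{ir}v_r+o(1)$ for all $i$ and $t$.*

- *Part 2 (shorter prefix). Let $m\ge n^7$, $B\le(1-\eta)\log n$ and $\max_i|\langle x_0,x_i\rangle|\le1/\log m$. Then for every fixed $s\ge0$,*
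$$
f(x_0;sm/n)=(1-e^{-s})\,\frac1n\sum_iy_i+o(1).
$$

- *Part 3 (shorter prefix, end of training). In Part 2, suppose also that $x_0,\dots,x_n$ are orthonormal and all $y_i=1$. Then $\mathcal L(t)\to0$ and $\lim_{t\to\infty}f(x_0;t)=1+o(1)$.*

*Proof sketch.* Two mechanisms compete. All $n$ examples push the typical token together, which learns the mean label in time $m/n$. Each example also pushes its own extreme token, which memorizes it in time about $me^{-B}$. The faster mechanism removes the residual that the other one needs, and the two times are equal when $B=\log n$. See Appendix E for the complete proof. $\square$

**Discussion.** The condition $B=\log n$ means
$$
m=n^{\log n/(2\sigma^2)} .
$$
On orthonormal data with all labels equal to one, the training loss vanishes on both sides of this threshold. The final test error jumps from $o(1)$ to $1-o(1)$.

In Part 1, the prediction does not move even at a query with correlation $0.99$ to a training query. The near-orthogonality conditions hold with high probability for random unit vectors once $d\ge\log^3m$.

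### 3.3 Main Result: Exponential Training Time

When queries are correlated, the first winning token can be recruited by other examples. It can then take almost all of their attention and hide the rest of the prefix from the gradient.

**Theorem 3.3 (Exponential plateau).** *For every $\sigma>0$, there is $\lambda\in(0,1/5)$ with the following property. Put $\Delta=e^{-\sigma^2-5}$ and consider the dataset*
$$
x_1=(1,0),\quad x_3=(0,\tfrac12),\quad x_2=(1-\lambda)x_1+\lambda x_3,\qquad (y_1,y_2,y_3)=(\tfrac12,\ \tfrac12+\Delta,\ 2\Delta).
$$
*With high probability, the following hold.*

- *Part 1. Under Eq. (2), $\mathcal L(t)\ge\Delta^2/4$ for all $t\le\exp(me^{-5B})=\exp(m^{1-o(1)})$.*
- *Part 2. If only the values are trained from the same initialization, then $\mathcal L(t)\le e^{-ct/m}$ for all $t$, where $c>0$ is a constant.*

*Proof sketch.* Theorem 3.1 produces one large token. Along the line through the three queries, this token computes a monotone sigmoid, but the labels are not monotone. The flow steepens the sigmoid until both unfitted examples attend almost only to this token. We then show that the other tokens move at most $m^{-1+o(1)}\log t+o(1)$ between times $T_1$ and $t$. See Appendix F for the complete proof. $\square$

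**Discussion.** The dataset does not depend on $m$, it can be fitted exactly, and its initial tangent kernel is positive definite. So a guarantee of convergence in time polynomial in $m$ cannot extend from the stylized model to Eq. (1).

## 4 Conclusion

We studied gradient flow on an ultra-long prefix under the ordinary softmax normalization. The extreme tokens of the Gaussian initialization control the limit. On nearly orthogonal data, they memorize the examples once the prefix passes a sharp quasi-polynomial length. On correlated data, one of them can block training for a nearly exponential time. A scaling law for prefix learning therefore has to account for the optimizer and the tails of the initialization as well as the length.

# Appendix

**Roadmap.** Appendix A states the limitations. Appendix B describes the initialization. Appendix C solves the race for one example under small perturbations. Appendices D, E and F prove Theorems 3.1, 3.2 and 3.3.

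## A Further Discussions

**Limitations.** We treat one head with a scalar readout, the square loss, and gradient flow. As in [LSSY24], we omit attention to the input tokens. The results are asymptotic and do not locate the threshold for a practical model. They do not cover adaptive optimizers, normalized keys, or keys tied to values. Theorem 3.3 is a lower bound, and we do not determine whether the flow eventually leaves the plateau.

## B Preliminary of Analysis

**Notations.** The constants $c,C>0$ may depend on $\sigma,\eta,y_{\min}$ and on the constant $\kappa$ below. In Theorems 3.1 and 3.3, they may also depend on the fixed dataset. We write $X\asymp Y$ for $cY\le X\le CY$. We always take $m$ large, and we use $e^{CB}=m^{o(1)}$ freely. The *path length* of a token is $\int\|\dot w_r\|\,dt$. We set
$$
\theta_i(t)=\int_0^t|\rho_i|/Z_i .
$$
Several proofs are continuity arguments. We assume a list of bounds on $[0,T]$, derive strictly better bounds, and conclude that the list never fails.

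**Fact B.1 (Standard Mills ratio bounds).** *For $u\ge0$, the function $M$ is decreasing, $M'(u)=uM(u)-1$, and $\frac1{1+u}\le M(u)\le\frac3{1+u}$. In particular, $|M'|\le M$.*

**Definition B.2.** Let $n\le e^B$. Fix $\kappa\in(0,1/64]$, and put $\varepsilon=e^{-\kappa B/2}$ and $\delta=\varepsilon^{1/4}$. Let $I$ be a set of examples with unit queries and $|y_i|\ge y_{\min}$. For $i\in I$, we define:

- the *clocks* $\tau_{ir}=e^{-a_{ir}}M\big((\operatorname{sign}(y_i)v_r)_+\big)$, and $\tau_i^*=\min_r\tau_{ir}(0)$;
- the *candidates* $\mathcal C_i=\{r:a_{ir}(0)\ge(1-\kappa)B\}$;
- the *winners* $\mathcal W_i=\{r:\tau_{ir}(0)\le(1+\delta)\tau_i^*\}$.

A token that lies in no $\mathcal C_i$ is called *quiet*.

**Lemma B.3 (Initialization).** *With high probability, the following hold at time zero.*

- *Part 1. Every training query, and the test query, satisfies $|\langle k_r,x\rangle|\le\|x\|(B+C)$ for all $r$, and*
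$$
\sum_re^{\langle k_r,x\rangle}=me^{\sigma^2\|x\|^2/2}+O(m^{2/3}),\qquad\sum_re^{\langle k_r,x\rangle}v_r=O(m^{2/3}).
$$
*Also $a_{ir}^2+v_r^2\le(B+C)^2$ for all $r$ and $i\in I$, and there are at most $m^{1/10}$ candidates in total.*
- *Part 2. For $i\in I$, we have $ce^{-B}/B\le\tau_i^*\le Ce^{-B}$ and $\mathcal W_i\subseteq\mathcal C_i$. Every $r\in\mathcal W_i$ has $5\le\operatorname{sign}(y_i)v_r=o(B)$.*
- *Part 3. There is a constant $K$ with $|\mathcal W_i|\le K$ for all $i\in I$. Moreover, $|\mathcal W_i|=1$ for all but $o(|I|)$ indices.*

*Proof.* **Proof of Part 1.** A two-dimensional $\mathcal N(0,\sigma^2I_2)$ vector has norm above $B+2\sigma^2$ with probability at most $e^{-2B}/m$. A union bound gives the pointwise estimates. By Chebyshev's inequality, each estimate of a sum fails with probability $O(m^{-1/3})$. The expected number of candidates is at most $e^Bm^{1-(1-\kappa)^2}\le m^{1/32+o(1)}$, so Markov's inequality gives the last claim.

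**Proof of Part 2.** By symmetry, let $y_i>0$. For any fixed $u>0$, some token has $a_{ir}\ge B-1$ and $v_r\ge u$, except with probability $\exp(-c_ue^{B/\sigma^2}/B)$. Hence $\tau_i^*\le e^{1-B}M(u)$ for all $i\in I$.

A token with $v_r<5$ has $\tau_{ir}\ge e^{-B-C}M(5)$. For a large enough constant $u$, this exceeds $2\tau_i^*$, so the token is not a winner.

Part 1 and Fact B.1 give $M((v_r)_+)\ge c/B$. This proves the lower bound on $\tau_i^*$. It also shows that winners have $a_{ir}\ge B-C\log B$. Thus they are candidates, and $v_r^2=O(B\log B)$ by Part 1.

**Proof of Part 3.** Condition on the values, with $\max_r|v_r|\le B+C$. The scores $\xi_r=-\log\tau_{ir}$ are independent Gaussians with variance $\sigma^2$ and means $O(\log B)$. Let $\Phi_r$ be their distribution functions, let $\xi^*=\max_r\xi_r$, and put $\Psi=-\sum_r\log\Phi_r$.

The variable $\Psi(\xi^*)$ is standard exponential, so it is at most $B^2$ except with probability $e^{-B^2}$. By Part 2, we may assume $|\xi^*|\le2B$. For the standard normal distribution function $\Phi$, the function $\psi=-\log\Phi$ satisfies $|\psi'(z)|\le C(1+|z|)\psi(z)$. Therefore
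$$
\Psi(\xi^*-\delta)-\Psi(\xi^*)\le CB^3\delta .
$$

Now condition also on $\xi^*$ and on the maximizing index. The other scores are independent and truncated at $\xi^*$. Score $r$ exceeds $\xi^*-\delta$ with probability at most $\log\Phi_r(\xi^*)-\log\Phi_r(\xi^*-\delta)$. So the probability of at least $K$ further winners is at most $(CB^3\delta)^K$.

The choice $K=\lceil16/\kappa\rceil$ permits a union bound over $I$. The choice $K=1$ and Markov's inequality give the second claim. $\square$

## C Dynamics of One Example

We work on the event of Lemma B.3, fix $i\in I$, and drop the index $i$. Put
$$
Z^0=me^{\sigma^2/2},\qquad D=\sum_{r\notin\mathcal C}e^{a_r},\qquad N=\sum_{r\notin\mathcal C}e^{a_r}v_r .
$$
Let $t_1$ be the first time at which $|f|=\sqrt\varepsilon$, and let $t^*=Z^0\tau^*/|y|$.

**Lemma C.1 (The race).** *Suppose the following conditions hold on $[0,T]$.*

- *(R1) $|D(0)-Z^0|+|N(0)|+\int_0^T(|\dot D|+|\dot N|)\le\varepsilon m$.*
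- *(R2) For each $r\in\mathcal C$, the norm of the contribution of the other examples to $\dot w_r$ has integral at most $\varepsilon$.*

*Then the following hold on $[0,T]$.*

- *Part 1. We have $\theta\le2\tau^*$, $|f|\le|y|+o(1)$, $Z\asymp m$, and $f=\sum_{r\in\mathcal W}s_rv_r+O(\varepsilon)$.*
- *Part 2. Each $r\in\mathcal C$ has $|v_r|\le CB$, $\int|\rho|s_r\le CB$, and path length at most $CB^2$. Also*
$$
a_r(0)-C\log B\le a_r\le\log m+C,\qquad k_r-k_r(0)=(a_r-a_r(0))\,x+O(\varepsilon).
$$
*If $r\notin\mathcal W$, then $a_r\le2B$.*
- *Part 3. We have $\min(t_1,T)\le(1+o(1))t^*$. If $t_1\le T$, then $t_1=(1+o(1))t^*$, $\int_{t_1}^T|\rho|\le e^B$, and $|\rho|\le\sqrt\varepsilon$ on $[t_1+e^B,T]$.*
- *Part 4. If $\mathcal W=\{r\}$ and $|\rho(t)|\le1/B$, then $a_r(t)=\log m+O(\log B)$ and $|v_r(t)|=(1+o(1))\sqrt{2\log m}$.*

*Proof.* Changing the signs of all labels and values preserves the flow, so let $y>0$. We use a continuity argument with the assumptions
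$$
|f|\le2,\qquad\theta\le3\tau^*,\qquad|v_r|\le B^2\text{ on }\mathcal C,\qquad v_r\ge3\text{ on }\mathcal W,
$$
together with $\theta(t)-\theta(t_1)\le m^{-1/2}$ for $t\ge t_1$.

Put $g=\rho/Z$. By (R2), each candidate satisfies
$$
\dot v_r=ge^{a_r}+\xi_r,\qquad\dot a_r=ge^{a_r}(v_r-f)+\zeta_r,\qquad\int(|\xi_r|+|\zeta_r|)\le2\varepsilon. \tag{3}
$$
The formula for $k_r-k_r(0)$ also follows from (R2), since the example itself moves keys only along $x$.

**Step 1: the clocks.** By Eq. (3) and Fact B.1, almost everywhere
$$
\dot\tau_r=O\big(\tau_r(|\xi_r|+|\zeta_r|)\big)-g\cdot
\begin{cases}1-fM(v_r),&v_r>0,\\ M(0)(v_r-f),&v_r\le0.\end{cases}
$$
The first term contributes an integrating factor $1+O(\varepsilon)$. Before $t_1$, we have $g>0$ and $|f|\le\sqrt\varepsilon$. Hence
$$
\tau_r(t)=\tau_r(0)-\theta(t)+O(\sqrt\varepsilon\,\tau^*)\qquad(r\in\mathcal W,\ t\le t_1). \tag{4}
$$
Clocks are positive, so $\theta\le(1+C\sqrt\varepsilon)\tau^*$ up to $t_1$. It follows that $\theta\le2\tau^*$ throughout.

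For any candidate, the second term of $\dot\tau_r$ is at least $-(1+2\sqrt\varepsilon)g$ before $t_1$, and at least $-CB^2|g|$ afterward. So every $r\in\mathcal C\setminus\mathcal W$ satisfies
$$
\tau_r\ge(1-C\varepsilon)(1+\delta)\tau^*-(1+C\sqrt\varepsilon)\tau^*-CB^2m^{-1/2}\ge\delta\tau^*/2 .
$$
This gives $a_r\le2B$ for these tokens.

Next, Eq. (3) gives $\frac d{dt}e^{-a_r}\le CB^2|g|+e^{-a_r}|\zeta_r|$. Since $\theta\le Ce^{-B}\le Ce^{-a_r(0)}$, we obtain $a_r\ge a_r(0)-C\log B$.

**Step 2: the output.** The tokens in $\mathcal C\setminus\mathcal W$ contribute at most $m^{1/10+o(1)}$ to the numerator and denominator of $f$, and to their total variations. With (R1) and Eq. (3), this gives
$$
f=\sum_{r\in\mathcal W}s_rv_r+O(\varepsilon),\qquad\dot f=H\rho+\omega,\qquad\int|\omega|\le CB^2\varepsilon, \tag{5}
$$
where $H=\sum_{r\in\mathcal W}s_r^2\big(1+(v_r-f)^2\big)$.

The winners have positive values, so $f(t_1)=+\sqrt\varepsilon$. The term $H\rho$ always pushes $f$ toward $y$. Hence $\sqrt\varepsilon/2\le f\le y+CB^2\varepsilon$ after $t_1$.

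Since $v_r\ge3$ on $\mathcal W$, Eq. (5) gives $\sum_{\mathcal W}s_r\le1/2$ at all times. Thus $Z\asymp m$ and $a_r\le\log m+C$.

On $\mathcal W$ we have $v_r-f\ge v_r/3$, and $|\mathcal W|\le K$. The Cauchy–Schwarz inequality therefore gives $H\ge cf^2\ge c\varepsilon$ after $t_1$. From $\frac d{dt}|\rho|\le-H|\rho|+|\omega|$, we get
$$
\int_{t_1}^t|\rho|\le C/\varepsilon\le e^B,\qquad|\rho(t)|\le e^{-c\varepsilon(t-t_1)}+CB^2\varepsilon .
$$
In particular, $\theta(t)-\theta(t_1)\le Ce^B/m$.

**Step 3: the values.** Let $\rho_-=\max(-\rho,0)$. When $\rho<0$, we have $f>y$ and so $H\ge c$. Applying Eq. (5) to $\rho_-$ gives $\int\rho_-\le CB^2\varepsilon=o(1)$. Consequently, every candidate satisfies
$$
v_r(t)\ge v_r(0)-o(1),\qquad\int_0^t|\rho|s_r\le v_r(t)-v_r(0)+o(1).
$$
By Eq. (3), $\frac d{dt}(a_r-v_r^2/2)=-f\rho s_r+\zeta_r-v_r\xi_r$. Integrating gives
$$
a_r-a_r(0)=\tfrac12\big(v_r^2-v_r(0)^2\big)+O\big(1+|v_r-v_r(0)|\big). \tag{6}
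$$
Since $a_r\le\log m+C$, this forces $|v_r|\le CB$. The bounds on $\int|\rho|s_r$ and on the path length follow. All assumptions have now been improved, which proves Parts 1 and 2.

**Step 4: timing and size.** Before $t_1$, Eq. (5) gives $\sum_{\mathcal W}s_r\le\sqrt\varepsilon$. Hence $\theta(t)=(1+o(1))yt/Z^0$, and Step 1 gives the upper bound on $\min(t_1,T)$.

At time $t_1$, some winner has $s_r\ge c\sqrt\varepsilon/B$, so its clock is at most $m^{-1/2}$. Eq. (4) then gives $\theta(t_1)\ge(1-o(1))\tau^*$. Together with Step 2, this proves Part 3.

In Part 4, we have $s_rv_r=y+o(1)$ and $3\le v_r\le CB$. Thus $a_r=\log m+O(\log B)$. Eq. (6) and $v_r(0)=o(B)$ give $v_r^2=(2+o(1))\log m$. $\square$

## D The First Phase of Training

*Proof of Theorem 3.1.* Choose $\beta\in(0,1)$ with $\|x_j\|\le\beta$ for $j\ge2$. Take $I=\{1\}$ and $\kappa=(1-\beta)/64$. By Lemma B.3, the winner is unique with high probability. Let $T_1$ be the first time at which $|\rho_1|=1/B$.

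Suppose that on $[0,T]$, with $T\le T_1$, conditions (R1) and (R2) hold and every quiet token has path length at most one. We improve these three bounds.

Part 3 of Lemma C.1 gives $T\le Cme^{-B}$. The quiet tokens ensure $Z_j\ge cm$, and monotonicity of the loss gives $|\rho_j|\le C$. So $\theta_j\le Ce^{-B}$ for every $j$.

A quiet token has $\sum_je^{a_{jr}(0)}\le Ce^{(1-\kappa)B}$. By Eq. (2), its path length is at most $CB\varepsilon^2$. The left side of (R1) is therefore $O(m^{2/3}+B^2\varepsilon^2m)=o(\varepsilon m)$.

For a candidate, put $\alpha=a_{1r}-a_{1r}(0)\ge-C\log B$. For $j\ge2$, Part 2 of Lemma C.1 gives
$$
a_{jr}\le\beta B+\beta\alpha+C\log B\le\min\{a_{1r}-2\kappa B,\ \beta\log m+CB\}. \tag{7}
$$
Before $T_1$, we have $|\rho_j|\le CB|\rho_1|$ and $Z_1\le CZ_j$. The integral in (R2) is thus at most
$$
CB^2e^{-2\kappa B}\int|\rho_1|s_{1r}\le CB^3e^{-2\kappa B}=o(\varepsilon).
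$$

So the assumptions hold up to $T_1$, and $t_1\le T_1\le t_1+e^B$. By Eq. (7), for $j\ge2$ the candidates contribute at most $m^{\beta+o(1)}+m^{1/10+o(1)}$ to the numerator of $f_j$. Hence $f_j=O(\varepsilon)$. The remaining claims are in Lemma C.1 and in the bound for quiet tokens. $\square$

For Appendix F, we record what this proof shows at time $T_1$. Every token other than the winner has all training logits at most $2B$ and satisfies $|v_r|\le CB$. Summing over these tokens, we have for every $j$
$$
D_j:=\sum_{r\notin\mathcal W_1}e^{a_{jr}}=(1+O(\varepsilon))\,me^{\sigma^2\|x_j\|^2/2},\qquad b_j:=\frac1{D_j}\sum_{r\notin\mathcal W_1}e^{a_{jr}}v_r=O(\varepsilon). \tag{8}
$$

## E The Length Threshold

### E.1 Long Prefixes

*Proof of Part 1 of Theorem 3.2.* Take $I=[n]$ and $\kappa=\eta^2/64$.

**Initial geometry.** Let $J=\lceil20/\eta^2\rceil$. The Gram matrix of at most $J$ training queries has norm at most $1+J/\log m$. Apply the chi-square tail bound and a union bound over the $O(mn^J)$ choices of a token and a set of queries. With high probability,
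$$
\sum_{i\in S}a_{ir}(0)^2\le B^2+CB\qquad\text{for all }r\text{ and all }|S|\le J .
$$

This has two consequences. First, a token $r\in\mathcal C_i$ has $|a_{jr}(0)|\le\eta B/4$ for every $j\ne i$, so the sets $\mathcal C_i$ are disjoint. Second, every token has fewer than $J$ logits above $\eta B/4$. A quiet token therefore satisfies
$$
\sum_je^{a_{jr}(0)}\le Je^{(1-\kappa)B}+ne^{\eta B/4}\le Ce^{(1-\kappa)B}.
$$

**Decoupling.** Suppose that on $[0,T]$, conditions (R1) and (R2) hold for every $i$ and every quiet token has path length at most one. Lemma C.1 gives $\theta_j\le Ce^{-B}$ and $|f_j|\le2$ for all $j$. So each quiet token has path length at most $CB\varepsilon^2$.

Up to an error $O(\varepsilon)$, the key of a token $r\in\mathcal C_i$ moves along $x_i$, by a distance at most $CB^2$. Since $|\langle x_i,x_j\rangle|\le1/\log m$, we have $a_{jr}\le\eta B/4+C$ for $j\ne i$. The integral in (R2) is at most
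$$
CB\cdot ne^{\eta B/4}\cdot e^{-B}\le CBe^{-3\eta B/4}=o(\varepsilon).
$$

In (R1), the initial error is $O(m^{2/3})$. The quiet tokens contribute $O(B^2\varepsilon^2m)$, and the candidates of the other examples contribute at most $m^{1/10+o(1)}$. The total is $o(\varepsilon m)$. Hence the assumptions hold for all time.

**Convergence.** All path lengths are finite, so the flow converges. Each $|\rho_i|$ is integrable by Part 3 of Lemma C.1, so the limit has zero loss. The claims about $\mathcal W_i$ are Part 1 of Lemma C.1 and Part 3 of Lemma B.3.

**The test query.** The quiet tokens contribute at least $cm$ to the denominator of $f(x_0)$, and $O(\varepsilon m)$ to its numerator. By Part 2 of Lemma C.1, every candidate that is not a winner has $\langle k_r,x_0\rangle\le CB$. Each of the at most $Kn$ winners has $\langle k_r,x_0\rangle\le(1-\eta)\log m+CB$.

So all candidates together add at most $m^{1/10+o(1)}+m^{1-\eta+o(1)}$ to the numerator. Thus $|f(x_0;t)|\le C\varepsilon$ for every $t$. $\square$

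### E.2 Shorter Prefixes

Assume now the conditions of Part 2. Write $\operatorname{Av}$ for the average over tokens, and $\|h\|_m=\operatorname{Av}[h^2]^{1/2}$. Put $u_{ir}=ms_{ir}$ for $0\le i\le n$.

**Lemma E.1.** *With high probability, the following hold at time zero.*

- *Part 1. For all $i$ and $r$, we have $|v_r|\le CB$, $e^{a_{ir}}\le n^{1-\eta/2}$, and $\sum_{j=1}^ne^{a_{jr}}\le Cn$.*
- *Part 2. For all $i,j$, the token averages of $e^{a_i}$, $e^{a_i+a_j}$, $e^{8a_i}$, $e^{a_i}v$, $v$ and $v^4$ are within $n^{-2}$ of their expectations. In particular, $f_i=O(n^{-2})$ and $\operatorname{Av}[u_iu_j]=e^{\sigma^2\langle x_i,x_j\rangle}+O(n^{-2})$.*

*Proof.* Part 2 follows from Chebyshev's inequality, with total failure probability $O(n^6/m)$. The first two bounds in Part 1 are Gaussian union bounds, since $\sigma\sqrt{2\log(mn)}\le B+O(\sqrt{\log n})$.

For the last bound, fix $r$ and put $X=\frac1n\sum_j\min(e^{a_{jr}},n^{1-\eta/2})$. Let $p=\lceil2\log m\rceil=O(\log^2n)$, and expand $X^p$ as an average over $p$-tuples of indices. Bound the first occurrence of an index by $e^{a_{jr}}$, and each repetition by $n^{1-\eta/2}$.

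The product over distinct indices has expectation at most $\exp(\sigma^2(p+p^2/\log m)/2)\le C^p$. Given the earlier indices, each position is a repetition with probability at most $p/n$. So
$$
\mathbb E X^p\le C^p(1+pn^{-\eta/2})^p\le(2C)^p .
$$
Markov's inequality gives $\Pr[X>2eC]\le m^{-2}$, and a union bound over $r$ finishes the proof. $\square$

*Proof of Part 2 of Theorem 3.2.* Use the time $s=nt/m$ on a bounded interval, and let primes denote derivatives in $s$. Assume that $|f_j|\le2$ and that no logit has moved by more than one. Then $u_{ir}\le Ce^{a_{ir}(0)}$. Eq. (2) and Lemma E.1 give
$$
|v_r'|\le C,\qquad|a_{jr}'|\le CB\big(n^{-\eta/2}+1/\log m\big)=o(1).
$$
Hence $u_{jr}=(1+o(1))u_{jr}(0)$, and $f_j=\operatorname{Av}[u_j(0)v]+o(1)$. With $\bar\rho=\frac1n\sum_i\rho_i$, we have
$$
\operatorname{Av}[u_j(0)v]'=\frac1n\sum_i\rho_i\operatorname{Av}[u_j(0)u_i]=\bar\rho+o(1),
$$
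uniformly in $0\le j\le n$. So all outputs equal $\int_0^s\bar\rho+o(1)$. Solving this scalar equation gives $f_j=(1-e^{-s})\frac1n\sum_iy_i+o(1)$, which also closes the continuity argument. $\square$

*Proof of Part 3 of Theorem 3.2.* Now use the time $t/m$. By orthonormality,
$$
v'=\sum_i\rho_iu_i,\qquad a_i'=\rho_iu_i(v-f_i).
$$
Put $z_i=u_i-1$, so that $\operatorname{Av}z_i=0$, and let $G_{ij}=\operatorname{Av}[z_iz_j]$ for $i,j\in[n]$. Then
$$
\rho'=-(\mathbf 1\mathbf 1^\top+A)\rho,\qquad A=G+\operatorname{diag}\big(\operatorname{Av}[u_i^2(v-f_i)^2]\big). \tag{9}
$$
Let $\nu=\eta/20$. Assume that $\int\|\rho\|_\infty\le n^{-1+\nu}$, that $n\int|\bar\rho|\le3$, and that no logit has moved by more than one.

**Bounding the kernel.** Lemma E.1 gives $|v_r|,|f_i|\le Cn^\nu$. So the logit $a_{ir}$ moves by at most $Cn^{-1+2\nu}e^{a_{ir}(0)}=o(1)$, and $\|z_i-z_i(0)\|_m\le Cn^{-1+2\nu}$. The operator with columns $z_1,\dots,z_n$ thus changes by $O(n^{-1/2+2\nu})$. It follows that $G=(e^{\sigma^2}-1)I_n+o(1)$ in operator norm.

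Write
$$
v_r=v_r(0)+n\int\bar\rho+\int\sum_i\rho_iz_{ir},\qquad Y_r:=\int\Big|\sum_i\rho_iz_{ir}\Big| .
$$
We have $\max_rY_r\le Cn^\nu$ and $\|Y\|_m\le C\int\|\rho\|_2\le Cn^{-1/2+\nu}$. Hence $\operatorname{Av}Y^4=o(1)$. So $|v_r|$ is dominated by $|v_r(0)|+3+Y_r$, whose fourth moment over tokens is bounded. The Cauchy–Schwarz inequality now gives the sharper bounds
$$
|f_i|\le C,\qquad cI_n\preceq A\preceq CI_n,\qquad\|z_i-z_i(0)\|_m\le C\int|\rho_i| . \tag{10}
$$

**Bounding the residual.** Put $\pi=\rho-\bar\rho\mathbf 1$. Eq. (9) gives
$$
|\bar\rho|'\le-n|\bar\rho|+C\|\rho\|_2/\sqrt n,\qquad\|\pi\|_2'\le-c\|\pi\|_2+C\sqrt n\,|\bar\rho| .
$$
Initially $\bar\rho=1+o(1)$ and $\|\pi\|_\infty=O(n^{-2})$. Integrating both inequalities gives $n\int|\bar\rho|\le2$ and $\int\|\rho\|_2\le C/\sqrt n$.

By Eq. (10) and Minkowski's inequality, $\sum_i\|z_i-z_i(0)\|_m^2\le C/n$. We also have
$$
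G_{ij}-G_{ij}(0)=\operatorname{Av}[(z_i-z_i(0))z_j]+\operatorname{Av}[z_i(0)(z_j-z_j(0))].
$$
Since $\|G\|\le C$, the off-diagonal part of each row of $A$ has Euclidean norm $O(n^{-1/2})$. Therefore
$$
\pi_i'=-A_{ii}\pi_i+O(\|\rho\|_2/\sqrt n).
$$
This gives $\int\|\rho\|_\infty\le C/n$, so the assumptions hold for all time. By Eqs. (9) and (10), the residual decays exponentially and the flow converges.

**The test query.** Keys move orthogonally to $x_0$, so $z_0$ is constant in time. With $\bar z=\frac1n\sum_{i=1}^nz_i$,
$$
f(x_0)-\frac1n\sum_if_i=\operatorname{Av}[z_0v]-\operatorname{Av}[\bar zv].
$$
Since $\operatorname{Av}z_0=0$, the first term is $\operatorname{Av}[z_0v(0)]+O(\|Y\|_m)=o(1)$. The second is $O(n^{-1/2})$, because $\|G\|\le C$. As every $f_i$ tends to one, the claim follows. $\square$

## F The Exponential Plateau

*Proof of Part 2 of Theorem 3.3.* With frozen keys, $\dot\rho=-Q\rho$, where $Q_{ij}=\sum_rs_{ir}s_{jr}$. By the law of large numbers, $mQ_{ij}\to e^{\sigma^2\langle x_i,x_j\rangle}$. The limit is the Gram matrix of the three linearly independent functions $k\mapsto e^{\langle k,x_i\rangle-\sigma^2\|x_i\|^2/2}$, so it is positive definite. Since $\mathcal L(0)\le1$ with high probability, the claim follows. $\square$

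The rest of this appendix proves Part 1.

### F.1 Reduction to One Token

We start at the time $T_1$ of Theorem 3.1. At that time $\mathcal L=\frac12(y_2^2+y_3^2)+o(1)\le0.13$. Let $(k,v)$ be the winner, put $a_i=\langle k,x_i\rangle$, and let $D_i,b_i$ be as in Eq. (8). Define
$$
R_i=\frac{e^{a_i}}{D_i},\qquad p_i=\frac{R_i}{1+R_i},\qquad F_i=p_i(v-b_i)=f_i-b_i,\qquad q_i=\rho_i(1-p_i)F_i .
$$
Here $p_i$ is the attention that example $i$ pays to the winner. Eq. (2) becomes
$$
\dot a_1=q_1+(1-\lambda)q_2,\qquad4\dot a_3=q_3+\lambda q_2,\qquad\dot v=\sum_i\rho_ip_i. \tag{11}
$$

The gradient that reaches the other tokens is measured by
$$
S(t)=\int_{T_1}^t\sum_i|\rho_i|(1-p_i).
$$
We work up to the first time at which $S=me^{-4B}$. Since $1/Z_i=(1-p_i)/D_i$, each other token has speed at most $CBe^{2B}\dot S/m$, as long as none of them has moved by more than one. So they move by at most $CBe^{-2B}$ in total.

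Consequently, Eq. (8) remains valid. Moreover, $\log D_i$ and $b_i$ have total variation $O(\varepsilon)$ and derivatives of size at most $m^{-1+o(1)}$. From $a_2=(1-\lambda)a_1+\lambda a_3$, we get
$$
R_2=e^{\chi+O(\varepsilon)}R_1^{1-\lambda}R_3^\lambda,\qquad\chi=\tfrac58\sigma^2\lambda(1-\lambda). \tag{12}
$$

### F.2 Reaching the Plateau

**Lemma F.1.** *If $\lambda$ is a sufficiently small constant, then there is a time $T_2\le T_1+m^{\lambda+o(1)}$ with $\mathcal L(T_2)\le0.3\Delta^2$ and $v(T_2)\asymp B$.*

*Proof.* **Choice of parameters.** Consider the planar system
$$
\tfrac d{dt}\log F_1=\rho_1F_1+(1-\lambda)\rho_2F_2,\qquad4\tfrac d{dt}\log F_3=\rho_3F_3+\lambda\rho_2F_2, \tag{13}
$$
in which $F_2=e^\chi F_1^{1-\lambda}F_3^\lambda$ and $\rho_i=y_i-F_i$. Its loss $\mathcal L^0=\frac12\sum_i\rho_i^2$ has negative derivative except at equilibria. On the set $\{\mathcal L^0\le0.14\}$, all $F_i$ are at most $2$. Also $F_1\ge c$ there, since a very small $F_1$ makes $F_2$ small and forces $\mathcal L^0>0.2$.

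Take an equilibrium in this set. If $\rho_2\le0$, then $\rho_1,\rho_3\ge0$. This gives $F_2\le y_1(4\Delta e^{\sigma^2})^\lambda<y_2$, a contradiction. So $\rho_2>0$, and hence $F_1>y_1$ and $F_3>y_3$.

The equilibrium equations now give $\rho_3=O(\lambda)$, $F_2/F_1=1+O(\lambda)$, and $\rho_1+\rho_2=O(\lambda)$, with constants independent of $\lambda$. Thus $\mathcal L^0=\Delta^2/4+O(\lambda)$.

Fix $\lambda<1/5$ so that all these equilibria have $\mathcal L^0\le0.26\Delta^2$. Then fix $\varphi\in(0,\Delta)$ with $2e^\chi\varphi^\lambda\le1/5$.

The set $\Omega=\{\mathcal L^0\le0.14,\ F_3\ge\varphi\}$ is compact. It is forward invariant under Eq. (13), because $\rho_2,\rho_3>0$ when $F_3=\varphi$. By compactness, every trajectory from $\Omega$ reaches $\mathcal L^0\le0.27\Delta^2$ within a uniformly bounded time.

**The true flow while $F_3\le\varphi$.** At time $T_1$, we have $a_3=O(B)$, so $F_3=m^{-1+o(1)}$. Assume that $\sqrt{\log m}\le v\le4\sqrt{\log m}$. Then $p_i=O(1/B)$, and Eq. (12) gives
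$$
F_2=(1+O(1/B))\,e^\chi F_1^{1-\lambda}F_3^\lambda .
$$
As above, $c\le F_1\le2$ and $\rho_2,\rho_3\ge c$. Hence $\dot a_3\ge c(F_2+F_3)$.

So $a_3$ increases, and $F_2\ge m^{-\lambda-o(1)}$. On the other hand, $a_3\le\log m+C$ during this stage. The stage therefore lasts at most $m^{\lambda+o(1)}$, and $\int(F_2+F_3)\le C\log m$.

Differentiating $f_1$ gives
$$
\dot f_1=\sum_jH_{1j}\rho_j+O(m^{-1+o(1)}),\qquad H_{1j}=p_1p_j+\langle x_1,x_j\rangle(1-p_1)(1-p_j)F_1F_j .
$$
Since $H_{11}\ge c$ and $|H_{1j}|\le CF_j$, we obtain $\int|\rho_1|\le C\log m$. By Eq. (11),
$$
\frac d{dt}\Big(\frac{v^2}2-a_1-4a_3\Big)=\sum_i\rho_ip_if_i .
$$
Because $p_i\le CF_i/B$, the integral of the right side is $O(B)$. During this stage, $a_1$ changes by $O(1)$, and $a_3$ increases by at most $\log m+O(B)$. Thus
$$
(2-o(1))\log m\le v^2\le(10+o(1))\log m,
$$
which improves the assumed bounds on $v$.

**The true flow after $F_3=\varphi$.** At this moment, $(F_1,F_3)\in\Omega$. On any bounded time interval, we still have $v\asymp B$, and $(\log F_1,\log F_3)$ solves Eq. (13) up to an error $O(1/B)$. In these coordinates, the vector field is Lipschitz on $\{F_1,F_3\le2\}$. Grönwall's inequality gives $\mathcal L\le0.3\Delta^2$ after a bounded time.

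Throughout both stages, $S\le m^{\lambda+o(1)}<me^{-4B}$, so the reduction in Appendix F.1 applies. $\square$

### F.3 Staying on the Plateau

**Lemma F.2.** *For $t\ge T_2$, as long as $S\le me^{-4B}$, the following hold.*

- *Part 1. $\mathcal L-\Delta^2/4\ge c(1-p_2)>0$.*
- *Part 2. $v\le CB$.*
- *Part 3. $S(t)\le m^{\lambda+o(1)}+CB^4\log(B(2+t))$.*

*Proof.* **Proof of Part 1.** The loss stays below $0.3\Delta^2$, so $|\rho_i|\le0.78\Delta$. Hence $F_1,F_2\in[0.49,0.52]$, $F_3\in[\Delta,3\Delta]$, and $v\ge0.48$. It follows that $R_3/R_1\le p_3/p_1\le7\Delta$. By Eq. (12),
$$
R_2/R_1\le(7\Delta e^{\sigma^2})^\lambda\le e^{-3\lambda}\le1-2\lambda. \tag{14}
$$
From $f_i=v-(v-b_i)/(1+R_i)$, we compute
$$
f_1-f_2=(1-p_2)\big[F_1(1-R_2/R_1)+b_1-b_2\big]\asymp1-p_2 .
$$
Since $\rho_2-\rho_1=\Delta+f_1-f_2$, we have
$$
\mathcal L-\frac{\Delta^2}4=\frac{(\rho_1+\rho_2)^2}4+\frac{\rho_3^2}2+\frac{(\Delta+f_1-f_2)^2-\Delta^2}4. \tag{15}
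$$
This proves Part 1. It also gives $(\rho_1+\rho_2)^2\le0.2\Delta^2$, and hence $\rho_2\ge\Delta/4$.

**Proof of Part 2.** Put $h_i=R_i/F_i=(1+R_i)/(v-b_i)$. Then $\dot v=\sum_ih_iq_i$. Eliminating $q_1$ and $q_3$ with Eq. (11) gives
$$
\dot v=h_1\dot a_1+4h_3\dot a_3-\Gamma q_2,\qquad\Gamma=(1-\lambda)h_1+\lambda h_3-h_2. \tag{16}
$$
We have $h_i\le CR_1$ and $vh_i=1+R_i+O(\varepsilon R_1)$. So Eq. (14) yields
$$
v\Gamma\ge\lambda R_1/2. \tag{17}
$$

When $v\ge4$, we have $R_i\asymp1/v$, $q_2\ge c$, and $|\dot a_i|\le C$. After multiplying Eq. (16) by $v$, its last term absorbs the $O(\varepsilon R_1)$ errors. This leaves
$$
v\dot v\le(1+R_1)\dot a_1+4(1+R_3)\dot a_3 .
$$
Next,
$$
(1+R_i)\dot a_i=\tfrac d{dt}(\log R_i+R_i)+(1+R_i)\tfrac d{dt}\log D_i,
$$
and $\log R_i+R_i=-\log v+O(1)$. Thus $v^2/2+5\log v$ increases by at most $C$ over any interval on which $v\ge4$. Since $v(T_2)\le CB$, Part 2 follows.

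**Proof of Part 3.** We use a Łojasiewicz-type bound on the path length. Let $U=|\dot a_1|+|\dot a_3|+|\dot v|$, so that $\dot{\mathcal L}\le-cU^2$.

By Part 2, $R_1\ge p_1\ge c/B$. Solving Eq. (16) for $q_2$ and using Eq. (17) gives $|q_2|\le CB^2U$. By Eq. (11), the same bound holds for $q_1$ and $q_3$. Since all $F_i\ge c$,
$$
\dot S\le CB^2U .
$$

Since $\rho_2\ge\Delta/4$ and $p_3\le7\Delta$, we have $1-p_2\le C\dot S$ and $|\rho_3|\le C\dot S$. Also $|\rho_1+\rho_2+\rho_3|\le|\dot v|+\dot S$. Eq. (15) therefore gives $\mathcal L-\Delta^2/4\le CB^2U$. Combining these bounds,
$$
\dot S\le\frac{CB^4U^2}{\mathcal L-\Delta^2/4}\le-CB^4\,\frac d{dt}\log\Big(\mathcal L-\frac{\Delta^2}4\Big).
$$
Integrating and using Part 1, we obtain
$$
S(t)\le S(T_2)+CB^4\big(1+\log(1+R_2(t))\big).
$$

It remains to bound $R_2$. Put $X=(e^{a_1}/m)^{1-\lambda}$. Since $c/B\le R_3\le1$, Eq. (12) gives $cX/B\le R_2\le CX$. Since $p_1\ge p_2$, Eq. (11) gives $\dot a_1\le C(1-p_2)\le C/R_2$. Hence $\dot X\le CB$.

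Also $X(T_2)\le C$, because $v(T_2)\asymp B$. So $R_2(t)\le CB(1+t)$, which proves Part 3. $\square$

*Proof of Part 1 of Theorem 3.3.* For $t\le\exp(me^{-5B})$, the bound in Part 3 of Lemma F.2 is $o(me^{-4B})$. So $S$ cannot reach $me^{-4B}$ by that time. Part 1 of the lemma then gives $\mathcal L\ge\Delta^2/4$ at time $\exp(me^{-5B})$. The loss is nonincreasing, so the same bound holds at all earlier times. $\square$
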